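\RequirePackage{fix-cm}
\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,cite,booktabs}
\spnewtheorem{pb}{Problem}[section]{\bf}{\it}
\spnewtheorem{algorithm}{Algorithm}[section]{\bf}{\rm}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\zer}{\mathrm{zer}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Eg}{E^{\mathrm{gap}}_{m,d}}
\newcommand{\Ed}{E^{\mathrm{dist}}_{m,d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{The Exact Trade-Off between Memory and Rate in Resolvent Splitting
with Iteration-Dependent Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memory and Rate in Resolvent Splitting}
\institute{}
\maketitle

\begin{abstract}
For a sum of $m$ maximally monotone operators, incremental splitting stores one
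vector and has an ergodic gap of order $N^{-1/2}$ after $N$ resolvent calls. With
$m-1$ stored vectors the order is $N^{-1}$. We determine what happens in between.
We consider all methods that are built from resolvents and linear combinations and
store $d$ vectors, with arbitrary step sizes and any prescribed order of calls. We
ask for dimension-free bounds that stay valid when the operators change from call
to call while their graphs keep the reference point. For fixed $m$ and $d$ the
optimal order is $N^{-\gamma}$ with $\gamma=2^{D-1}/(2^D-1)$. Here $D$ is the least
number of positive integers $k_1,\ldots,k_D$ with $\sum k_l\le d$ and
$\prod(k_l+1)\ge m$. If there are no such integers, that is, if $m>2^d$, then
$\gamma=1/2$ and Passty's one-vector method is optimal. When one operator is
strongly monotone with known modulus, the optimal order of the squared distance to
the solution is $N^{-2\gamma}$. The faster rates are attained by an explicit nested
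Peaceman--Rachford method. They apply in particular to fixed operators and, with an
additive Fitzpatrick term, to backward penalization. The lower bounds use changing
operators, and they persist when the coefficients depend continuously on the inner
products of past iterates.
\keywords{Monotone inclusion \and incremental splitting \and minimal lifting \and
lower complexity bound \and penalization}
\subclass{47H05 \and 65K05 \and 90C25 \and 90C60}
\end{abstract}

\section{Introduction}

Throughout, $\Hi$ is a real Hilbert space and $m\ge2$ is an integer. Minimizing a
sum of convex functions, possibly over the minimizers of another convex function,
leads to the following problem.

\begin{pb}\label{pb}
Given maximally monotone operators $A_1,\ldots,A_m:\Hi\rightrightarrows\Hi$, find
$x\in\Hi$ with $0\in\sum_{i=1}^mA_i(x)$.
\end{pb}

Passty \cite{P79} proposed to apply the resolvents one after another,
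\begin{equation}\label{passty}
y_j:=J_{\lambda_jA_m}\circ\cdots\circ J_{\lambda_jA_1}(y_{j-1}),
\end{equation}
with small steps $\lambda_j$; see \cite{B11} for the minimization case. Nimana and
Petrot \cite{NP19} combined \eqref{passty} with the penalty schemes of
\cite{ACP11,BC14}. Their generalized forward-backward method with penalization
(GFBP) also handles a cocoercive summand and a normal cone $N_{\zer(C)}$, which it
replaces by growing multiples of $C$. They proved weak ergodic convergence, and
strong convergence when one operator is strongly monotone. These methods carry a
single vector from one resolvent to the next. After $N$ calls, the underlying
estimates give an ergodic gap of order $N^{-1/2}$ and, under strong monotonicity, a
squared distance of order $N^{-1}$.

In \cite{NP19} the incremental update is contrasted with the parallel one of Raguet,
Fadili and Peyr\'e \cite{RFP13}. Methods of the latter kind descend from the
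Douglas--Rachford and Peaceman--Rachford methods \cite{LM79}. They use constant
steps and reach a gap of order $N^{-1}$, but they store about $m$ vectors. Ryu
\cite{R20} for $m=3$, and Malitsky and Tam \cite{MT23} in general, proved that a
fixed point iteration which calls every resolvent once must store $m-1$ vectors.
This \emph{minimal lifting} theory has since been extended in several directions
\cite{ABT23,MBG24,XZ26}. It concerns stationary iterations, so it does not cover
\eqref{passty}, and it gives no rates below the threshold $m-1$. This raises the
question of how fast a splitting method can be if it stores $d$ vectors.

We answer it for the kind of guarantee on which \cite{P79,NP19} rest. Their proofs
use the monotonicity of $A_i$ only to compare the current iterate with one reference
point of the graph. Such a guarantee survives when the operators change from call to
call, as long as their graphs keep that point. This robustness is what allows a
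penalty term to stand in for an operator; see \cite{ACC18} for the same principle in
continuous time. The precise model is given in Section~\ref{sec:pre}.

For integers $d,j\ge0$ put
\[
M(d,j):=\max\Big\{\prod_{l=1}^j(k_l+1):\ k_l\in\{0,1,2,\ldots\},\
\sum_{l=1}^jk_l\le d\Big\}.
\]
Thus $M(d,0)=1$, $M(d,1)=d+1$, and $M(d,j)=2^d=:M(d,\infty)$ for $j\ge d$. Define
\begin{equation}\label{gamma}
D:=\min\{j:\ M(d,j)\ge m\},\qquad \gamma:=\frac1{2-2^{1-D}},
\end{equation}
with $D:=\infty$ and $\gamma:=1/2$ if $m>2^d$.

\begin{theorem}\label{main}
Fix $m\ge2$ and $d\ge1$. Let $\Eg(N)$ and $\Ed(N)$ be the best worst-case gap and
squared distance of methods with $d$ stored vectors and $N$ resolvent calls, for
iteration-dependent operators (Definitions \ref{def:method} and \ref{def:err}).
There are $c_1,c_2>0$, depending only on $m$ and $d$, such that for all $N\ge1$
\[
c_1N^{-\gamma}\le\Eg(N)\le c_2N^{-\gamma},\qquad
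c_1N^{-2\gamma}\le\Ed(N)\le c_2N^{-2\gamma}.
\]
\end{theorem}

The only possible exponents are therefore $1,\frac23,\frac47,\frac8{15},\ldots$ and
their limit $\frac12$, and every threshold is located exactly;
Table~\ref{tab} gives an example. We have $\gamma=1$ if and only if $d\ge m-1$, so
the minimal lifting threshold reappears without stationarity and with repeated calls
allowed. At the other end, no method with fewer than $\log_2m$ vectors improves on
the order of \eqref{passty} in this model, while $\lceil\log_2m\rceil$ vectors
already give a better exponent.

\begin{table}[ht]
\centering
\caption{The optimal exponent for $m=100$ operators.}\label{tab}
\begin{tabular}{lccccccc}
\toprule
$d$ & $1$--$6$ & $7$ & $8$ & $9$--$10$ & $11$--$17$ & $18$--$98$ & $\ge99$\\
\midrule
$D$ & $\infty$ & $7$ & $5$ & $4$ & $3$ & $2$ & $1$\\
$\gamma$ & $1/2$ & $64/127$ & $16/31$ & $8/15$ & $4/7$ & $2/3$ & $1$\\
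\bottomrule
\end{tabular}
\end{table}

The upper bounds hold in particular for the fixed operators of Problem~\ref{pb}. The
lower bounds need operators that change. For fixed operators they limit every
analysis that uses monotonicity only against the reference point, but not analyses
that compare two iterates with each other. The distinction matters: for fixed
Lipschitz convex functions, smoothing and acceleration give the order $N^{-1}$ in
function values with a bounded number of vectors \cite{WS16}.

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:up} constructs the methods
and Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:pen} returns to
penalization.

\section{Preliminaries}\label{sec:pre}

We follow the terminology of \cite{BC11}. The resolvent of a maximally monotone
operator $A$ is $J_A:=(I+A)^{-1}$, and $A$ is $1$-strongly monotone if $A-I$ is
monotone. For $a\in\R^k$, $r\in\Hi^k$ and $y\in\Hi$ we write
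\[
a\cdot r:=\sum_la_lr_l,\qquad a\otimes y:=(a_1y,\ldots,a_ky),\qquad
\|r\|^2:=\sum_l\|r_l\|^2 .
\]
For a unit vector $a$ we call $a\cdot r$ the \emph{$a$-coordinate} of $r$. The squared
norms of the coordinates in any orthonormal basis of $\R^k$ add up to $\|r\|^2$.
Constants in $O(\cdot)$ depend only on $m$ and $d$. The starting point is normalized
to be the origin.

\begin{definition}\label{def:method}
A \emph{method with memory $d$ and $N$ calls} consists of indices
$i_t\in\{1,\ldots,m\}$, steps $\lambda_t>0$, vectors $a_t,b_t\in\R^d$, matrices
$T_t\in\R^{d\times d}$ and numbers $o_t$, for $t=1,\ldots,N$. Given maximally
monotone operators $A^{(1)},\ldots,A^{(N)}$, it starts from $r_0:=0\in\Hi^d$,
computes
\begin{equation}\label{method}
z_t:=a_t\cdot r_{t-1},\qquad x_t:=J_{\lambda_tA^{(t)}}(z_t),\qquad
r_t:=T_tr_{t-1}+b_t\otimes x_t,
\end{equation}
and returns $\hat x:=\sum_to_tx_t$.
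\end{definition}

Here $A^{(t)}$ is the version of operator number $i_t$ that is seen at call $t$. For
fixed operators, $A^{(t)}=A_{i_t}$. All coefficients may depend on $N$. The output
average is never fed back and, as usual, is not counted as memory. Passty's method
has memory $1$. A related count of stored vectors for gradient methods is studied in
\cite{VGGT26}.

A pair $(x,u)\in\Hi\times\Hi^m$ is a \emph{reference pair} if
$u_{i_t}\in A^{(t)}(x)$ for all $t$. For fixed operators this holds whenever
$u_i\in A_i(x)$ for all $i$.

\begin{definition}\label{def:err}
$\Eg(N)$ is the infimum of all $\ep>0$ for which some method with memory $d$ and at
most $N$ calls satisfies
\begin{equation}\label{gap}
\Big\langle\hat x-x,\sum_{i=1}^mu_i\Big\rangle\le\ep\big(\|x\|^2+\|u\|^2\big)
\end{equation}
in every real Hilbert space, for all maximally monotone $A^{(t)}$ and all reference
pairs. $\Ed(N)$ is defined in the same way with
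\begin{equation}\label{dist}
\|\hat x-x\|^2\le\ep\big(\|x\|^2+\|u\|^2\big),
\end{equation}
under the additional assumptions that $\sum_iu_i=0$ and that $A^{(t)}$ is
$1$-strongly monotone whenever $i_t=m$.
\end{definition}

Inequality \eqref{gap} is the quantitative form of the estimate that identifies
ergodic cluster points in \cite{P79,NP19}, and \eqref{dist} corresponds to the strong
convergence theorem of \cite{NP19}. For any $(x,u)\in\Hi\times\Hi^m$ we put
\[
v_t:=\frac{z_t-x_t}{\lambda_t}\in A^{(t)}(x_t),\qquad
s_t:=\langle x_t-x,\,v_t-u_{i_t}\rangle .
\]
For a reference pair, $s_t\ge0$.

The numbers $M(d,j)$ are nondecreasing in both arguments. With $\infty-1=\infty$,
they satisfy
\begin{equation}\label{rec}
M(d,j)=\max_{0\le k\le d}(k+1)M(d-k,j-1)\qquad(1\le j\le\infty).
\end{equation}

\begin{lemma}\label{lem:part}
Let $1\le j<\infty$ and $M(q,j-1)<|S|\le M(q,j)$. Then, for some $1\le k\le q$, the
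set $S$ has a partition into nonempty sets $S_0,\ldots,S_k$ of size at most
$M(q-k,j-1)$.
\end{lemma}
\begin{proof}
By \eqref{rec} there is a least $k$ with $|S|\le(k+1)M(q-k,j-1)$. Then $k\ge1$, and
minimality gives $|S|>kM(q-k+1,j-1)\ge k$.\qed
\end{proof}

We also use the multiplier rule under Slater's condition, in the following form.

\begin{lemma}\label{lem:slater}
Let $f_0,\ldots,f_N$ be linear functions on a finite-dimensional space and let
$\mathcal K$ be a convex subset. Suppose that $f_1,\ldots,f_N$ are all positive at
some point of $\mathcal K$, and that $f_0\ge0$ at every point of $\mathcal K$ where
they are all nonnegative. Then there are $g_t\ge0$ with $f_0\ge\sum_{t=1}^Ng_tf_t$ on
$\mathcal K$.
\end{lemma}

\section{Convergence Results}\label{sec:up}

Our building block imitates the reflected resolvent of a partial sum of the
operators. For $S\subset\{1,\ldots,m\}$ let $u_S:=\sum_{i\in S}u_i$.

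\begin{definition}\label{def:refl}
A \emph{reflector} for $S\ne\emptyset$, with \emph{defect} $\eta\ge0$ and $q$
\emph{auxiliary vectors}, is a procedure with parameters $\alpha,\beta>0$. It
transforms $y\in\Hi$ into $y'\in\Hi$ by linear operations and steps \eqref{method}
with $i_t\in S$, and it stores at most $q+1$ vectors. Its calls have weights
$g_t\ge0$, depending only on $\alpha$ and $\beta$, such that
$\sum_{t:i_t=i}g_t=4\alpha\beta$ for each $i\in S$ and
\begin{equation}\label{refl}
\|y'+\alpha x-\beta u_S\|^2+\sum_tg_ts_t\le
\|y-\alpha x-\beta u_S\|^2+\eta\beta^2\|u\|^2
\end{equation}
for all $y,x\in\Hi$ and $u\in\Hi^m$, whatever vectors $x_t$ the calls return.
\end{definition}

For $S=\{i\}$, one call gives a reflector with $\eta=q=0$. Take $z_t=y/\alpha$,
$\lambda_t=\beta/\alpha$ and $y':=y-2\alpha x_t$. Then $y=\alpha x_t+\beta v_t$ and
$y'=-\alpha x_t+\beta v_t$, so \eqref{refl} is an equality.

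We shall apply a reflector to the $e$-coordinate of some $r\in\Hi^k$ and leave the
coordinates orthogonal to $e$ unchanged. This needs $k+q$ stored vectors. Call the
result $r'$. If a \emph{target} $\rho\in\Hi^k$ satisfies
$e\cdot\rho=\alpha x+\beta u_S$, then \eqref{refl} gives
\begin{equation}\label{use}
\|r'-\rho'\|^2+\sum_tg_ts_t\le\|r-\rho\|^2+\eta\beta^2\|u\|^2,
\qquad\rho':=\rho-2\alpha\,e\otimes x .
\end{equation}

The next procedure merges reflectors for disjoint sets $S_0,\ldots,S_k$, $k\ge1$.

\begin{algorithm}[Merging]\label{alg:merge}
\textit{Initialization}: Take $y\in\Hi$, $\alpha,\beta>0$ and an integer $n\ge1$.
Let $e_1,\ldots,e_k,f$ be an orthonormal basis of $\R^{k+1}$, and put
\begin{gather*}
\psi:=\frac\pi{2n},\qquad \bar e:=\frac1{\sqrt k}\sum_{l=1}^ke_l,\qquad
e_0:=-\bar e\cos\psi+f\sin\psi,\\
p_0:=\frac{\bar e+e_0}{2\sin(\psi/2)},\qquad
\omega_j:=\sin\big((j+\tfrac12)\psi\big),\qquad \beta':=2\beta\sin(\psi/2).
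\end{gather*}
Set $r:=p_0\otimes y$.\\
\textit{Iterative Step}: Do the following for $j=0,\ldots,2n-1$. If $j$ is even, then
for $l=1,\ldots,k$ apply the reflector for $S_l$, with parameters
$(\alpha\omega_j/\sqrt k,\sqrt k\beta')$, to the $e_l$-coordinate of $r$. If $j$ is
odd, apply the reflector for $S_0$, with parameters $(\alpha\omega_j,\beta')$, to the
$e_0$-coordinate of $r$.\\
\textit{Output}: $y':=p_0\cdot r$.
\end{algorithm}

\begin{lemma}\label{lem:merge}
Suppose that the reflectors for $S_0,\ldots,S_k$ have defect $\eta$ and $q$ auxiliary
vectors. Then Algorithm~\ref{alg:merge} is a reflector for $S:=\bigcup_lS_l$ with
$q+k$ auxiliary vectors and defect $3m^2(1+n\eta)/n^2$.
\end{lemma}
\begin{proof}
The procedure stores $k+1+q$ vectors, and $\omega_j>0$ for $0\le j<2n$. The vectors
$\bar e$, $e_0$ and $p_0$ have norm one, and
$\langle p_0,\bar e\rangle=\langle p_0,e_0\rangle=\sin(\psi/2)$.

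Let $\hat e_j:=\bar e$ for even $j$ and $\hat e_j:=e_0$ for odd $j$, and define
$p_{j+1}:=p_j-2\langle p_j,\hat e_j\rangle\hat e_j$. We have
$\langle\bar e,e_0\rangle=-\cos\psi$ and
$\omega_{j+1}=2\omega_j\cos\psi-\omega_{j-1}$. By induction,
\[
\langle p_j,\hat e_j\rangle=\omega_j,\qquad
\langle p_j,\hat e_{j+1}\rangle=-\omega_{j-1}.
\]
For $j=2n$ both numbers equal $-\sin(\psi/2)$. All $p_j$ lie in the plane spanned by
$\bar e$ and $e_0$, so $p_{2n}=-p_0$. Hence $p_0=\sum_{j<2n}\omega_j\hat e_j$, that
is,
\begin{equation}\label{sums}
\sum_{j<2n,\ j\text{ even}}\omega_j=\sum_{j<2n,\ j\text{ odd}}\omega_j
=\frac1{2\sin(\psi/2)}=\frac\beta{\beta'} .
\end{equation}

Since $e_0,\ldots,e_k$ is a basis, we can define $W\in\Hi^{k+1}$ by
\[
e_0\cdot W=\beta'u_{S_0},\qquad e_l\cdot W=\sqrt k\beta'u_{S_l}\quad(1\le l\le k).
\]
Then $p_0\cdot W=\beta u_S$. Consider the targets $\rho_j:=\alpha p_j\otimes x+W$. For
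odd $j$, inequality \eqref{use} applies and turns $\rho_j$ into $\rho_{j+1}$. For even
$j$ we have $\langle p_j,e_l\rangle=\omega_j/\sqrt k$ for $1\le l\le k$. As these
$e_l$ are orthogonal, \eqref{use} applies $k$ times in a row. It changes the target by
$-2\alpha\omega_j\bar e\otimes x$ in total, which again gives $\rho_{j+1}$. Adding all
these inequalities, we obtain for the final $r$
\begin{equation}\label{mergesum}
\|r-\rho_{2n}\|^2+\sum_tg_ts_t\le\|p_0\otimes(y-\alpha x)-W\|^2
+n(k^2+1)\eta\beta'^2\|u\|^2 .
\end{equation}
By \eqref{sums}, every $i\in S$ has total weight $4\alpha\beta$.

The $p_0$-coordinate of $r-\rho_{2n}$ is $y'+\alpha x-\beta u_S$. That of
$p_0\otimes(y-\alpha x)-W$ is $y-\alpha x-\beta u_S$. The orthogonal complement of
$p_0$ is spanned by the unit vector $(\bar e-e_0)/(2\cos(\psi/2))$ and by the vectors
of $\mathrm{span}(e_1,\ldots,e_k)$ orthogonal to $\bar e$. Since
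$2\cos(\psi/2)\ge\sqrt2$, the part of $W$ in this complement has squared norm at most
\[
\frac{\beta'^2}2\Big\|\sum_{l=1}^ku_{S_l}-u_{S_0}\Big\|^2
+k\beta'^2\sum_{l=1}^k\|u_{S_l}\|^2\le m^2\beta'^2\|u\|^2 .
\]
Finally, $k^2+1\le m^2$ and $\beta'^2\le\beta^2\psi^2\le3\beta^2/n^2$. So
\eqref{mergesum} implies \eqref{refl} with the stated defect.\qed
\end{proof}

\begin{lemma}\label{lem:tree}
Let $0\le j\le d$ and $1\le|S|\le M(q,j)$. For every integer $n\ge1$ there is a
reflector for $S$ with $q$ auxiliary vectors, defect $O(1/n)$ and $O(n^{1-2^{-j}})$
calls.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ the set $S$ is a singleton. Let $j\ge1$. If
$|S|\le M(q,j-1)$, the induction hypothesis suffices. Otherwise partition $S$ by
Lemma~\ref{lem:part} and put $n':=\lceil\sqrt n\rceil$. The parts have reflectors
with $q-k$ auxiliary vectors, defect $O(1/n')$ and $O(n'^{\,1-2^{1-j}})$ calls. Merge
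them with $n'$ in place of $n$. By Lemma~\ref{lem:merge} the defect is
$O(1/n'^2)=O(1/n)$, and the number of calls is
$O(n'^{\,2-2^{1-j}})=O(n^{1-2^{-j}})$.\qed
\end{proof}

Assume now that $m\le2^d$, so that $1\le D\le d$. By Lemma~\ref{lem:part}, split
$\{1,\ldots,m\}$ into sets $S_0,\ldots,S_k$ of size at most $M(d-k,D-1)$. The nested
Peaceman--Rachford method (NPR) works on these groups.

\begin{algorithm}[NPR]\label{alg:npr}
\textit{Initialization}: Choose an integer $n\ge1$ and $\nu\in\{0,1\}$. For each
$S_l$ take the reflector of Lemma~\ref{lem:tree} with $j=D-1$ and $q=d-k$. Let
$e_1,\ldots,e_k$ be the standard basis of $\R^k$, and put
\[
\bar e:=\frac1{\sqrt k}\sum_{l=1}^ke_l,\qquad e_0:=-\bar e,\qquad
\alpha_j:=(2m)^D+\nu j,\qquad r:=0\in\Hi^k .
\]
\textit{Iterative Step}: Do the following for $j=0,\ldots,2n-1$. If $j$ is even, then
for $l=1,\ldots,k$ apply the reflector for $S_l$, with parameters
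$(\alpha_j/\sqrt k,\sqrt k)$, to the $e_l$-coordinate of $r$. If $j$ is odd, apply the
reflector for $S_0$, with parameters $(\alpha_j,1)$, to the $e_0$-coordinate of $r$.
\end{algorithm}

NPR has memory $k+(d-k)=d$, since changes of basis between calls can be absorbed into
the coefficients of \eqref{method}. It makes $O(n^{2-2^{1-D}})=O(n^{1/\gamma})$ calls.

\begin{remark}
For $D=1$ and $\nu=0$, NPR is the Peaceman--Rachford method in the reduced product
space of \cite{C22}. Steps of order $1/j$ under strong monotonicity are familiar from
\cite{CP11}. Building a half-turn from two nearly parallel reflections, as
Algorithm~\ref{alg:merge} does, is also the geometry of Grover's search \cite{G96}.
\end{remark}

The next theorem with $\delta=0$ gives the upper bounds of Theorem~\ref{main}.

\begin{theorem}\label{thm:up}
There is $c=c(m,d)$ such that for every $N\ge1$ there are two methods, with memory $d$
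and at most $N$ calls, for which the following holds for all
$(x,u)\in\Hi\times\Hi^m$ and $\delta\ge0$.
\begin{itemize}
\item[(i)] For the first method, if $s_t\ge-\delta$ for all $t$, then
\[
\Big\langle\hat x-x,\sum_iu_i\Big\rangle\le cN^{-\gamma}(\|x\|^2+\|u\|^2)+m\delta .
\]
\item[(ii)] For the second method, if $\sum_iu_i=0$, $s_t\ge-\delta$ for all $t$, and
$s_t\ge\|x_t-x\|^2-\delta$ whenever $i_t=m$, then
\[
\|\hat x-x\|^2\le cN^{-2\gamma}(\|x\|^2+\|u\|^2)+4m\delta .
\]
\end{itemize}
\end{theorem}
\begin{proof}
For bounded $N$ the output $0$ will do, so let $N$ be large. Write
$\Theta:=\|x\|^2+\|u\|^2$.

\emph{The case $m\le2^d$.} Run NPR with $n$ of order $N^\gamma$, so that it makes at
most $N$ calls. We claim that $\sum_iu_i=-\nu x$ implies
\begin{equation}\label{top}
\|r-\alpha_{2n}\bar e\otimes x-W\|^2+\sum_tg_ts_t\le O(\Theta),\qquad
W:=\sqrt k\,(u_{S_1},\ldots,u_{S_k}),
\end{equation}
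for the final $r$. Let $j$ be even and take the target
$\alpha_j\bar e\otimes x+W$. By \eqref{use}, step $j$ turns it into
$-\alpha_j\bar e\otimes x+W$. The $e_0$-coordinate of this vector is
\[
\alpha_jx-\sum_{l=1}^ku_{S_l}=\alpha_{j+1}x+u_{S_0}.
\]
So \eqref{use} applies to step $j+1$ too. Since
$2\alpha_{j+1}-\alpha_j=\alpha_{j+2}$, the new target is
$\alpha_{j+2}\bar e\otimes x+W$. The initial squared distance to the target is
$O(\Theta)$, and the defects add up to $n(k^2+1)O(1/n)\|u\|^2$. This proves
\eqref{top}.

For (i) take $\nu=0$. Every index then has total weight $4n\alpha_0$. Let
\[
\hat x:=\frac1{4n\alpha_0}\sum_{t:i_t=m}g_tx_t,\qquad w:=\sum_iu_i .
\]
Apply \eqref{top} with $u_m-w$ in place of $u_m$. This adds
$\langle x_t-x,w\rangle$ to $s_t$ when $i_t=m$. Hence
$4n\alpha_0(\langle\hat x-x,w\rangle-m\delta)\le O(\Theta)$, which is (i).

For (ii) take $\nu=1$. The ratio $\beta/\alpha$ of the parameters is at most
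$m/\alpha_0$ in Algorithm~\ref{alg:npr}. Each of the at most $D-1$ levels of merging
multiplies it by at most $2m$, because $\omega_j\ge\sin(\psi/2)$. So every step
satisfies $\lambda\le1/2$. Whenever NPR asks for operator $m$ with step $\lambda$ at
a point $z$, we call it with step $\lambda/(1-\lambda)$ at $z/(1-\lambda)$ instead.
Then $z=x_t+\lambda(v_t-x_t)$, so NPR sees the pair $(x_t,v_t-x_t)$. Apply
\eqref{top} with $u_m-x$ in place of $u_m$. For $i_t=m$ the term $s_t$ becomes
$s_t-\|x_t-x\|^2\ge-\delta$. Moreover,
$\sum_tg_t\le4mn\alpha_{2n}\le2m\alpha_{2n}^2$. For
$\hat x:=\bar e\cdot r/\alpha_{2n}$ we conclude that
\[
\|\hat x-x\|^2\le\frac2{\alpha_{2n}^2}
\big(\|r-\alpha_{2n}\bar e\otimes x-W\|^2+\|W\|^2\big)\le O(\Theta/n^2)+4m\delta .
\]

\emph{The case $m>2^d$.} Run $n:=\lfloor N/m\rfloor$ sweeps of \eqref{passty} from
$y_0=0$, with step $1/\alpha_j$ in sweep $j$. We recall the standard estimate. Let
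$\sum_iu_i=0$ and $w_i:=u_1+\cdots+u_i$. Let
$y_{j-1}=y^0,y^1,\ldots,y^m=y_j$ be the points of sweep $j$, and put
$\xi_i:=\alpha_j(y^i-x)+w_i$. If $t$ is the $i$-th call of the sweep, then
$\xi_{i-1}=\xi_i+v_t-u_i$, and so
\[
\|\xi_{i-1}\|^2=\|\xi_i\|^2+2\alpha_js_t+\|v_t-u_i+w_i\|^2-\|w_i\|^2 .
\]
Summing over the sweep gives
\begin{equation}\label{sweep}
\alpha_j^2\|y_j-x\|^2+2\alpha_j\sum_{t\text{ in sweep }j}s_t
\le\alpha_j^2\|y_{j-1}-x\|^2+m^2\|u\|^2 .
\end{equation}
For (i) take $\alpha_j=\sqrt n$ and $\hat x=\frac1n\sum_{j=1}^ny_j$, and replace $u_m$
by $u_m-w$ as before. Summing \eqref{sweep} gives
$2n^{3/2}(\langle\hat x-x,w\rangle-m\delta)\le O(n\Theta)$.
For (ii) take $\alpha_j=j/2$ and $\hat x=y_n$. Since
$\alpha_{j+1}^2\le\alpha_j^2+2\alpha_j$, summing \eqref{sweep} gives
$\alpha_{n+1}^2\|y_n-x\|^2\le O(n\Theta)+m\delta n(n+1)/2$. Both claims follow.\qed
\end{proof}

\section{Lower Bounds}\label{sec:low}

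The proof has three parts. Duality first attaches a weight to each call. The
cumulative weights form a path in $\R^m$, and we show that memory $d$ keeps this path,
modulo the diagonal, near a slowly changing ellipsoid of dimension at most $d$. We
then bound the length of such a path by examining it at several scales.

Fix a method with memory $d$ and $N$ calls; a method with fewer calls can be padded.
Put $\chi_t:=1$ if we are dealing with \eqref{dist} and $i_t=m$, and $\chi_t:=0$
otherwise. We denote by $\mathbf e_1,\ldots,\mathbf e_m$ the standard basis of $\R^m$,
by $\mathbf 1$ its sum, and by $V$ the hyperplane $\mathbf 1^\perp$.

Regard $x_1,\ldots,x_N$ as free variables. Then $r_t$, $z_t$, $v_t$ and $\hat x$ are
linear functions of them. Vectors $x_1,\ldots,x_N,x,u$ (with $\sum_iu_i=0$ in the case
\eqref{dist}) come from a run admitted in Definition~\ref{def:err} if and only if
\begin{equation}\label{feas}
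s_t-\chi_t\|x_t-x\|^2\ge0\qquad(1\le t\le N).
\end{equation}
Indeed, \eqref{feas} says that $(x_t,v_t-\chi_tx_t)$ and $(x,u_{i_t}-\chi_tx)$ form a
monotone set. Extending it to a maximally monotone operator and adding $\chi_tI$ gives
a suitable $A^{(t)}$.

The first lemma uses the Gram matrix technique of performance estimation
\cite{DT14,RTBG20}.

\begin{lemma}\label{lem:dual}
Suppose that the method satisfies \eqref{gap} or \eqref{dist}, in the sense of
Definition~\ref{def:err}, with $0<\ep\le1/4$. Then there are $g_t\ge0$ such that
\begin{equation}\label{Q}
Q_t:=\ep(x^2+\|u\|^2)-\sum_{j=1}^tg_j\big(s_j-\chi_j(x_j-x)^2\big)\ge0
\end{equation}
for all $0\le t\le N$, all real $x_1,\ldots,x_t,x$ and all $u\in V$. Moreover, put
\[
\Gamma:=\ep+\sum_t\chi_tg_t,\qquad K:=(\ep\Gamma)^{-1/2}\sum_tg_t .
\]
Then $K\ge1/(2\ep)$ in the case \eqref{gap}, and $K\ge1/(2\sqrt\ep)$ in the case
\eqref{dist}.
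\end{lemma}
\begin{proof}
In the case \eqref{dist}, eliminate $u_m=-\sum_{i<m}u_i$. The expressions in
\eqref{gap}, \eqref{dist} and \eqref{feas} are linear in the Gram matrix of the free
vectors, and every positive semidefinite matrix is such a Gram matrix.

The inequalities \eqref{feas} can be made strict simultaneously. In $\R^{N+1}$ take
$u=0$ and $x\ne0$, and suppose that $x,x_1,\ldots,x_{t-1}$ are linearly independent.
Then $z_t\ne x$. The $t$-th strict inequality reads
\[
\langle x_t-x,z_t-x\rangle>(1+\lambda_t\chi_t)\|x_t-x\|^2 .
\]
It defines a nonempty open ball, in which we pick $x_t$ independent of the earlier
vectors.

By Lemma~\ref{lem:slater} there are $g_t\ge0$ such that, for all real values of the
free variables, the expression $Q_N$ is at least the left side of \eqref{gap} or
\eqref{dist}, respectively. For $u\in V$ that side is nonnegative, so $Q_N\ge0$.
Choosing $x_j=x$ for $j>t$ gives $Q_t\ge0$.

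Now set all $x_t=0$, so that $v_t=0$ and $\hat x=0$. In the case \eqref{gap} we get
\[
\ep(x^2+\|u\|^2)+x\sum_i\Big(1-\sum_{t:i_t=i}g_t\Big)u_i\ge0
\qquad(x\in\R,\ u\in\R^m).
\]
Thus $\sum_{t:i_t=1}g_t\ge1-2\ep\ge1/2$, while $\Gamma=\ep$. In the case \eqref{dist},
the choice $u=0$ gives $\Gamma\ge1$. Hence $\sum_tg_t\ge\Gamma-\ep\ge\Gamma/2$. The
bounds on $K$ follow.\qed
\end{proof}

Memory enters only in the next lemma. The partial minima in its proof are storage
functions in the sense of Willems \cite{W72}.

\begin{lemma}\label{lem:path}
In the situation of Lemma~\ref{lem:dual} there are functions $G$, $\tau$ and $U$ on
$[0,N]$, affine between consecutive integers, with the following properties.
\begin{itemize}
\item[(P1)] $G(0)=0\in\R^m$ and $\|G(N)\|_1=K$. For each integer $t\ge1$, the increment
$G(t)-G(t-1)$ is a nonnegative multiple of one of the vectors $\mathbf e_i$.
\item[(P2)] $\tau$ is nondecreasing with values in $[0,2m]$.
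\item[(P3)] $U(t)$ is a positive semidefinite operator on $V$, of rank at most $d$ if
$t$ is an integer. Also $U(0)=0$, and $\|U(t)-U(s)\|\le\tau(t)-\tau(s)$ for $s\le t$.
\item[(P4)] For $s\le t$ and $u\in V$,
\[
|\langle G(t)-G(s),u\rangle|\le4\sqrt{\langle U(s)u,u\rangle}
+5\sqrt{m(\tau(t)-\tau(s))}\,\|u\| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $\theta=(x,u)\in\R\times V$ and $y=(x_1,\ldots,x_t)$. Define
\[
S_t(\theta):=\min_yQ_t(y,\theta),\qquad
\Pi_t(\theta):=\min_{y:\,r_t(y)=0}Q_t(y,\theta),\qquad
P_t(\theta):=Q_t(0,\theta).
\]
Since $Q_t\ge0$, we can write $Q_t=\|Yy+Z\theta\|^2$ with linear maps $Y$ and $Z$.
Then $S_t$ and $\Pi_t$ are the squared distances from $Z\theta$ to the nested subspaces
$Y(\R^t)\supset Y(\ker r_t)$. Their dimensions differ by at most $d$. Therefore
$0\le S_t\le\Pi_t\le P_t$ are quadratic forms, and $\Pi_t-S_t$ has rank at most $d$.
Also $S_0=\Pi_0=P_0$.

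Extending a minimizer by $x_t=x$ shows that $S_t\le S_{t-1}$. If $r_{t-1}=0$ and
$x_t=0$, then $v_t=0$ and $r_t=0$. Extending a minimizer by $x_t=0$ therefore shows that
$\Pi_t\le\Pi_{t-1}+P_t-P_{t-1}$. Hence the forms
\[
\Sigma_t:=S_0-S_t,\qquad\Delta_t:=P_t-\Pi_t
\]
vanish at $t=0$ and are nondecreasing in $t$, and
\begin{equation}\label{balance}
\Pi_t-S_t=(P_t-P_0)+\Sigma_t-\Delta_t .
\end{equation}

Replace $(x,u)$ by $(x/\sqrt\Gamma,u/\sqrt\ep)$ in all these forms, and put
$G(t):=(\ep\Gamma)^{-1/2}\sum_{j\le t}g_j\mathbf e_{i_j}$. Then (P1) holds, and
\[
P_t=\zeta_tx^2+\|u\|^2-x\langle G(t),u\rangle\qquad\text{with }0\le\zeta_t\le1 .
\]
Extend $G$ and all the forms to real $t$ by affine interpolation. This preserves every
relation above except the rank bound. Let $\tau(t):=\tr(\Sigma_t+\Delta_t)$. From
$\Sigma_t\le P_0$, $\Delta_t\le P_t$ and $\tr P_t\le m$ we get (P2).

Write
\[
\Pi_t-S_t=\zeta'_tx^2+2x\langle w(t),u\rangle+\langle U(t)u,u\rangle .
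\]
Here $\zeta'_t\le1$, so nonnegativity gives
$|\langle w(t),u\rangle|\le\sqrt{\langle U(t)u,u\rangle}$. Let $s\le t$ and
$\delta:=\tau(t)-\tau(s)$. The form $(\Sigma_t-\Sigma_s)-(\Delta_t-\Delta_s)$ has
operator norm at most $\delta$. Comparing the terms quadratic in $u$ in
\eqref{balance} gives (P3). Comparing the mixed terms gives
\begin{align*}
|\langle G(t)-G(s),u\rangle|
&\le2|\langle w(t),u\rangle|+2|\langle w(s),u\rangle|+2\delta\|u\|\\
&\le4\sqrt{\langle U(s)u,u\rangle}+(2\sqrt\delta+2\delta)\|u\| .
\end{align*}
As $\delta\le2m$, this implies (P4).\qed
\end{proof}

One can read $U(t)$ as the information about the multipliers $u_i$ that the stored
vectors hold. Loading or erasing such information advances the clock $\tau$, and the
clock has bounded range.

\begin{proposition}\label{prop:geo}
There is $c=c(m,d)$ such that $K\le cN^\gamma$ whenever $G$, $\tau$ and $U$ are affine
between consecutive integers and satisfy (P1)--(P4).
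\end{proposition}
\begin{proof}
Let $\vartheta:=2^{1-D}$, so that $1/\gamma=2-\vartheta$. By \eqref{gamma} we have
$m>M(d,D-1)$, also when $D=\infty$. Suppose that the claim fails. Then there is a
sequence of such triples with $\Omega:=K^{2-\vartheta}/N\to\infty$. We shall deduce
that $m\le M(d,D-1)$.

We suppress the sequence index and take all limits along a fixed free ultrafilter.
Thus every sequence in a compact metric space has a limit. Assertions are meant to hold
on a set of indices in the ultrafilter. We write $a\lesssim b$ if $\lim a/b<\infty$,
and $a\ll b$ if $\lim a/b=0$. Note that $K\to\infty$ and that the mean increment
$h:=K/N$ satisfies
\begin{equation}\label{Kh}
Kh=\Omega K^\vartheta\ge\Omega .
\end{equation}
Let $\mu_1(t)\ge\cdots\ge\mu_{m-1}(t)$ be the eigenvalues of $U(t)$, and put
$\mu_m(t):=0$. Let $F_q(t)\subset V$ be the span of the first $q$ vectors of a
corresponding orthonormal eigenbasis. The \emph{length} of an interval $[s,t]$ is
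$\ell(s,t):=\|G(t)-G(s)\|_1$. If it is positive, the \emph{direction} of the interval
is the probability vector $\lim(G(t)-G(s))/\ell(s,t)$.

\emph{Step 1: windows.} A \emph{window} is a sequence of intervals
$[a,b]\subset[0,N]$, with $a$ an integer and $\ell:=\ell(a,b)>0$, such that
\[
\tau(b)-\tau(a)\lesssim\ell/K,\qquad b-a\lesssim\ell/h .
\]
Its \emph{support} $J\subset\{1,\ldots,m\}$ is the support of its direction. Its
\emph{rank} $q$ is the number of indices $l$ with $K\mu_l(a)/\ell\to\infty$; by (P3),
$q\le d$. Its \emph{space} is $L:=\R\mathbf 1\oplus\lim F_q(a)$, which has dimension
$q+1$.

For every sequence $s\in[a,b]$ we have
\begin{equation}\label{stable}
\mu_{q+1}(s)\lesssim\ell/K,\qquad\lim F_q(s)=\lim F_q(a).
\end{equation}
Indeed, $\|U(s)-U(a)\|\lesssim\ell/K$. By Weyl's inequality this gives the first
assertion, and also $K\mu_q(s)/\ell\to\infty$ if $q\ge1$. Unit vectors $u\in V$
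orthogonal to $F_q(a)$ satisfy $\langle U(s)u,u\rangle\lesssim\ell/K$, so their
projections on $F_q(s)$ tend to zero. This gives the second assertion.

We shall use the following fact three times.
\begin{itemize}
\item[$(*)$] Let $s\in[a,b]$ and $t\in(s,N]$, and put $\ell':=\ell(s,t)$. If
$K\ell'\to\infty$, $\sqrt{\mu_{q+1}(s)}\ll\ell'$ and $\tau(t)-\tau(s)\lesssim\ell'/K$,
then the direction of $[s,t]$ lies in $L$.
\end{itemize}
By \eqref{stable}, any unit vector orthogonal to $L$ is a limit of unit vectors $u\in V$
orthogonal to $F_q(s)$. For these, (P4) gives
\[
|\langle G(t)-G(s),u\rangle|\lesssim\sqrt{\mu_{q+1}(s)}+\sqrt{\ell'/K}\ll\ell',
\]
and $(*)$ follows.

\emph{Step 2: children of a window.} Fix a window and an index $i\in J$. Let
$G_{\rm off}:=\sum_{l\notin J}G_l$. Since $G_{\rm off}(b)-G_{\rm off}(a)\ll\ell$, there
is a sequence $R\to\infty$ with $R\,(G_{\rm off}(b)-G_{\rm off}(a))\ll\ell$. For a
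sufficiently small constant $\kappa>0$, the function
\[
\Phi(t):=G_i(t)-\kappa\big(\|G(t)\|_1+K\tau(t)+ht\big)-R\,G_{\rm off}(t)
\]
satisfies $\Phi(b)-\Phi(a)\ge\kappa\ell$. As in the rising sun lemma, let $s$ minimize
$\Phi$ on $[a,b]$. Then $s<b$, and we may take $s$ to be an integer because $\Phi$ is
affine between integers. We have $\ell(s,b)\ge\Phi(b)-\Phi(s)\ge\kappa\ell$. For
$t\in(s,b]$,
\begin{multline}\label{sun}
\kappa\big(\ell(s,t)+K(\tau(t)-\tau(s))+h(t-s)\big)
+R\big(G_{\rm off}(t)-G_{\rm off}(s)\big)\\
\le G_i(t)-G_i(s)\le\ell(s,t).
\end{multline}
All terms are affine on $[s,s+1]$, so \eqref{sun} holds for $t=s+1$ as well. By
\eqref{sun}, each interval $[s,t]$ with $t\in(s,b]$ is a window whose support contains
$i$ and is contained in $J$. Put $\sigma:=\sqrt{\mu_{q+1}(s)}$. There are two cases.

\emph{Case A: $\sigma\ll h$.} By \eqref{sun} and (P1), the interval $[s,s+1]$ has
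direction $\mathbf e_i$ and length at least $\kappa h$. By \eqref{Kh} and \eqref{sun},
fact $(*)$ applies to it. Hence $\mathbf e_i\in L$.

\emph{Case B: $h\lesssim\sigma$.} Then $\Omega\lesssim K\sigma$ by \eqref{Kh}, and
\eqref{stable} gives $\Omega\sigma\lesssim K\sigma^2\lesssim\ell$. So we can choose
$t\in(s,b]$ with
\[
\ell':=\ell(s,t)=\Omega^{1/2}\sigma .
\]
We call the window $[s,t]$ a \emph{child}, and mark its data with a prime. By $(*)$,
its direction lies in $L$. Moreover $K\sigma^2/\ell'=K\sigma/\Omega^{1/2}\to\infty$, so
$q'>q$. By \eqref{stable}, $L'\supset L$. From $\sigma^2\lesssim\ell/K$ we also get
\begin{equation}\label{scales}
K\ell'\lesssim\Omega^{1/2}\sqrt{K\ell},\qquad Kh\lesssim\sqrt{K\ell}.
\end{equation}

\emph{Step 3: the number of generations.} The interval $[0,N]$ is a window with
$\ell=K$, $q=0$ and $L=\R\mathbf 1$. By $(*)$ its direction lies in $\R\mathbf 1$, so
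its support is $\{1,\ldots,m\}$. Call it generation $0$. Apply Step 2 to every index
of its support, then do the same for each child, and so on. This produces a finite tree,
because ranks increase strictly.

By \eqref{scales} and induction, a window of generation $j$ satisfies
$K\ell\lesssim\Omega K^{2^{1-j}}$. If it has a child, then \eqref{Kh} and
\eqref{scales} give $\Omega K^\vartheta\lesssim\Omega^{1/2}K^{2^{-j}}$. This forces
$2^{-j}>\vartheta$, that is, $j<D-1$. So all generations are at most $D-1$.

\emph{Step 4: counting.} For $B\subset\{1,\ldots,m\}$, let $\R^B\subset\R^m$ be the
coordinate subspace and $\pi_B$ the orthogonal projection onto it. We claim that every
window of generation $j$ in the tree satisfies
\begin{equation}\label{count}
|B|\le\bar M\dim\pi_B(L\cap\R^J)\quad\text{for all }B\subset J,
\end{equation}
where $\bar M:=M(d-q,D-1-j)$. By induction from the leaves, assume this for its
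children.

First we find, for each $i\in J$, a set $J'$ with $i\in J'\subset J$ such that
\begin{equation}\label{local}
|B|\le\bar M\dim\pi_B(L\cap\R^{J'})\quad\text{for all }B\subset J' .
\end{equation}
In Case A take $J'=\{i\}$. In Case B take the support of the child, and let
$k:=q'-q$ and $\emptyset\ne B\subset J'$. The direction of the child lies in
$L\cap\R^{J'}$ and is positive on $B$. Hence $\dim\pi_B(L\cap\R^{J'})\ge1$. Since $L$
has codimension $k$ in $L'$,
\[
\dim\pi_B(L'\cap\R^{J'})\le k+\dim\pi_B(L\cap\R^{J'})
\le(k+1)\dim\pi_B(L\cap\R^{J'}).
\]
By \eqref{rec} we have $(k+1)M(d-q-k,D-2-j)\le\bar M$. So \eqref{count} for the child
gives \eqref{local}.

List these sets as $J_1,J_2,\ldots$; they cover $J$. Given $B\subset J$, put
\[
B_l:=(B\cap J_l)\setminus(J_1\cup\cdots\cup J_{l-1}),\qquad
X_l:=\pi_B\Big(\sum_{l'\le l}L\cap\R^{J_{l'}}\Big).
\]
The sets $B_l$ partition $B$. The map $\pi_{B_l}$ vanishes on $X_{l-1}$ and sends $X_l$
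onto $\pi_{B_l}(L\cap\R^{J_l})$. Hence \eqref{local} gives
\[
|B_l|\le\bar M\dim\pi_{B_l}(L\cap\R^{J_l})\le\bar M(\dim X_l-\dim X_{l-1}).
\]
All $X_l$ lie in $\pi_B(L\cap\R^J)$, so summing over $l$ proves \eqref{count}.

For generation $0$ and $B=\{1,\ldots,m\}$, inequality \eqref{count} reads
$m\le M(d,D-1)$. This is the desired contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
The upper bounds follow from Theorem~\ref{thm:up}. Suppose that a method satisfies
\eqref{gap} with $\ep\le1/4$. Lemmas \ref{lem:dual} and \ref{lem:path} and
Proposition~\ref{prop:geo} give $1/(2\ep)\le K\le cN^\gamma$. For \eqref{dist} they
give $1/(2\sqrt\ep)\le cN^\gamma$. If $\ep>1/4$ there is nothing to prove.\qed
\end{proof}

Many splitting methods compute their steps from the iterates. Call a method
\emph{continuously adaptive} if the indices $i_t$ are prescribed and the following
holds: $\lambda_t>0$ and $a_t$ are continuous functions of the Gram matrix of
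$x_1,\ldots,x_{t-1}$; $T_t$ and $b_t$ are continuous functions of that of
$x_1,\ldots,x_t$; and the $o_t$ are continuous functions of that of
$x_1,\ldots,x_N$. Such a method may remember all inner products, even those of vectors
it no longer stores.

\begin{theorem}\label{thm:adapt}
The numbers $\Eg(N)$ and $\Ed(N)$ do not change if continuously adaptive methods are
admitted.
\end{theorem}
\begin{proof}
Fix a continuously adaptive method, and let $\ep>0$ be smaller than the number in
question. Let $X$ be a Gram matrix of the free vectors, as in the proof of
Lemma~\ref{lem:dual}. Evaluating the coefficients at $X$ gives an ordinary method
$\mathcal M(X)$. Let $\mathcal F(X)$ be the set of Gram matrices with
$\|x\|^2+\|u\|^2=1$ that satisfy \eqref{feas} for $\mathcal M(X)$ and make the left side
of \eqref{gap}, respectively \eqref{dist}, for $\mathcal M(X)$ at least $\ep$.

The set $\mathcal F(X)$ is convex, and $\mathcal F$ has a closed graph by continuity.
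By the choice of $\ep$, some run of $\mathcal M(X)$ violates the bound with constant
$\ep$. Now \eqref{feas} implies
\begin{equation}\label{apriori}
\|x_t-x\|\le\|z_t-x-\lambda_tu_{i_t}\| .
\end{equation}
So $(x,u)\ne0$ in that run, since otherwise all $x_t$ would vanish. After rescaling, we
see that $\mathcal F(X)\ne\emptyset$.

The step $\lambda_t$, and the coefficients of $z_t$ in $x_1,\ldots,x_{t-1}$, depend
continuously on the block of $X$ that belongs to $x_1,\ldots,x_{t-1}$. By
\eqref{apriori} we can therefore choose $R_1,\ldots,R_N$ successively so that
$\mathcal F$ maps the compact convex set of Gram matrices with
\[
\|x\|^2+\|u\|^2=1,\qquad\|x_t\|^2\le R_t\quad(1\le t\le N)
\]
into its subsets. Kakutani's fixed point theorem gives $X\in\mathcal F(X)$. Vectors with
Gram matrix $X$ form a run of the adaptive method with $\|x\|^2+\|u\|^2=1$ and error at
least $\ep$.\qed
\end{proof}

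\begin{remark}
Only Gram matrices matter, so the lower bounds already hold in $\R^{N+m+1}$. A monotone
set of two points is cyclically monotone. The operators $A^{(t)}$ in the lower bounds
can therefore be taken to be subdifferentials of proper convex lower semicontinuous
functions.
\end{remark}

\section{Hierarchical Problems and Penalization}\label{sec:pen}

Let $C$ be maximally monotone with $\zer(C)\ne\emptyset$, and consider
Problem~\ref{pb} with $A_1=N_{\zer(C)}$. This contains the inclusion of \cite{NP19},
with its cocoercive summand counted among $A_2,\ldots,A_m$. The projection onto
$\zer(C)$ is not available. As in the backward penalty scheme of Banert and Bo\c{t}
\cite{BB15}, we use $A^{(t)}:=\varrho_tC$ with $\varrho_t>0$ when $i_t=1$, and
$A^{(t)}:=A_{i_t}$ otherwise. In contrast to GFBP, all operators are thus used through
their resolvents.

Let
$\varphi_C(y,p):=\sup_{(z,v)\in\Gr(C)}\{\langle y,v\rangle+\langle z,p\rangle-\langle z,v\rangle\}$
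be the Fitzpatrick function of $C$, and let $\sigma_{\zer(C)}$ be the support function
of $\zer(C)$. The hypotheses of \cite{BC14,NP19} are summability conditions on the
nonnegative quantity
\[
\Lambda(p,\varrho):=\varrho\Big[\sup_{y\in\zer(C)}\varphi_C\Big(y,\frac p\varrho\Big)
-\sigma_{\zer(C)}\Big(\frac p\varrho\Big)\Big].
\]

\begin{corollary}\label{cor:pen}
Run the methods of Theorem~\ref{thm:up} with these operators. Let $u_i\in A_i(x)$ for
all $i$, and let $\delta\ge0$ satisfy $\Lambda(u_1,\varrho_t)\le\delta$ whenever
$i_t=1$. Then the bound of Theorem~\ref{thm:up}(i) holds. If moreover $\sum_iu_i=0$ and
$A_m$ is $1$-strongly monotone, then the bound of Theorem~\ref{thm:up}(ii) holds.
\end{corollary}
\begin{proof}
Only the calls with $i_t=1$ need attention. For these,
$(x_t,v_t/\varrho_t)\in\Gr(C)$. Also $x\in\zer(C)$ and
$\sigma_{\zer(C)}(u_1)=\langle x,u_1\rangle$. Therefore
\[
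\Lambda(u_1,\varrho_t)\ge\langle x,v_t\rangle+\langle x_t,u_1\rangle
-\langle x_t,v_t\rangle-\langle x,u_1\rangle=-s_t,
\]
and so $s_t\ge-\delta$.\qed
\end{proof}

Thus the faster rates do not amplify the penalization error. For example, let
$C=\partial\Psi$, where $\Psi$ is proper, convex and lower semicontinuous with
$\min\Psi=0$, and suppose that $\Psi\ge\frac a2\dist^2(\cdot,\argmin\Psi)$ for some
$a>0$. Then $\varphi_C(y,p)\le\Psi(y)+\Psi^*(p)$ and
$\Psi^*(p)\le\sigma_{\zer(C)}(p)+\|p\|^2/(2a)$. Hence
$\Lambda(p,\varrho)\le\|p\|^2/(2a\varrho)$. With $\varrho_t=N^2$,
Corollary~\ref{cor:pen} gives the orders $N^{-\gamma}$ and $N^{-2\gamma}$ for the
hierarchical problem.

\section{Conclusions}

For iteration-dependent operators with a common reference pair, we have determined the
optimal order of resolvent splitting for every number of operators and every number of
stored vectors. The incremental scheme behind GFBP is optimal precisely when fewer than
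$\log_2m$ vectors are available. From that point on, nested Peaceman--Rachford
iterations are optimal, and the order $N^{-1}$ is reached precisely at $m-1$ vectors.

Two questions remain. The constant in Proposition~\ref{prop:geo} comes from a
compactness argument, so we do not know how it depends on $m$. We have also not
determined whether the lower bounds hold for all methods when the maximally monotone
operators are fixed.

\end{document}
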